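\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\let\le\leqslant
\let\ge\geqslant

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Simp}{\Delta_d}
\newcommand{\ones}{\mathsf{1}_d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Ent}{\mathsf{Ent}_d}
\newcommand{\Risk}{\mathsf{Risk}_d}
\newcommand{\proofstep}[1]{$\mathbf{#1}^{\circ}$}

\title{Entropy-Smooth Non-Acceleration Has a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the theorem of Aguirre and Ostrovskii (2026): on convex functions that are $L$-smooth relative to negative entropy on the $d$-simplex, every deterministic first-order method has worst-case error above $L/(4(T+1))$ after $T$ queries, provided that $d\ge 8(T+1)^2+T$. The original proof analyzes a Bregman--Moreau envelope through its prox-mapping. We instead write the hard instance as an explicit maximum of affine functions, and obtain everything we need about it from the inequality $\log z\le z-1$. The argument only requires $d>4(T+1)^2$. For larger $d$, a small variation gives a lower bound of order $L\min\{1,\log d/(T\log(T+1))\}$.
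\end{abstract}

\section{Introduction}
\label{sec:intro}

This note concerns the number of first-order oracle calls needed to solve the convex problem
\[
\min_{x\in\Simp} f(x)
\]
on the probability simplex $\Simp\subset\R^d$, when the curvature of $f$ is dominated by that of the negative entropy $h(x)=\sum_{i=1}^d (x)_i\log (x)_i$. The Bregman divergence of $h$ is the Kullback--Leibler divergence
\[
D_h(x,u)=\sum_{i\in\supp x}(x)_i\log\frac{(x)_i}{(u)_i},\qquad (x,u)\in\Simp\times\ri(\Simp),
\]
and the objectives in question, in the notation of~\cite{AO}, are the following.

\begin{definition}
A convex function $f:\Simp\to\R$ belongs to $\Ent(L)$ if it is $C^1$ on $\ri(\Simp)$ and
\begin{equation}
\label{eq:class}
0\le f(x)-f(u)-\ip{\nabla f(u)}{x-u}\le LD_h(x,u)\qquad\forall (x,u)\in\Simp\times\ri(\Simp).
\end{equation}
\end{definition}

On this class, $T$ steps of mirror descent give error at most $L\log d/T$; see~\cite{BBT,LFN}. Under the stronger assumption of $L$-smoothness in $\ell_1$-norm, the rate improves to $O(L\log d/T^2)$; see~\cite{Nes}. Aguirre and Ostrovskii~\cite[Theorems~1 and~5]{AO} showed that this improvement does not extend to $\Ent(L)$: if $d\ge 8(T+1)^2+T$, then the minimax error of deterministic methods exceeds $L/(4(T+1))$.

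\paragraph{Our results.}
We give a simpler proof of their theorem, in the following slightly stronger form.

\begin{theorem}
\label{th:main}
Let $L>0$, $T\ge1$ and $d\ge2$. Suppose that a deterministic method evaluates $(f,\nabla f)$ at points $x_1,\dots,x_T\in\ri(\Simp)$ and then outputs $x_{T+1}\in\Simp$. Then, for some $f\in\Ent(L)$,
\begin{equation}
\label{eq:main}
f(x_{T+1})-\min_{x\in\Simp}f(x)\ge L\left(\frac{1}{2(T+1)}-\frac{T+1}{d}\right).
\end{equation}
The right-hand side is strictly greater than $\frac{L}{4(T+1)}$ whenever $d>4(T+1)^2$.
\end{theorem}

Three comments relate this statement to~\cite{AO}.
\begin{itemize}
\item[R1.] The function class and the oracle model are those of~\cite{AO}. In the dimensions covered there, the right-hand side of~\eqref{eq:main} is at least $3L/(8(T+1))$.
\item[R2.] The upper and lower bounds in~\cite{AO} differ by a factor of order $\log d$, which leaves room for acceleration when $d$ is exponential in $T$. Theorem~\ref{th:dimension} below rules this out.
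\item[R3.] It is shown in~\cite[Appendix~B]{AO} that the minimax error for von Neumann entropy on $d\times d$ density matrices is at least that for $\Ent(L)$. Our bounds therefore hold in that setting too.
\end{itemize}

\paragraph{Summary of the approach.}
Let $j_t$ be the index of a smallest entry of $x_t$. For $L=1$, the hard instance is
\begin{equation}
\label{eq:instance}
f(x)=\max_{\lambda\in\Delta_{T+1}}\Bigg\{\bigg\langle x,\ \log\bigg(\ones-\frac12\sum_{t=1}^{T+1}\lambda_te_{j_t}\bigg)\bigg\rangle-\frac1d\sum_{t=1}^{T+1}(t-1)\lambda_t\Bigg\}.
\end{equation}
The optimality condition for $\lambda$ gives~\eqref{eq:class}. At the point $x_t$, moving weight from later indices to index $t$ loses at most $1/d$ per unit in the first term, and gains at least $1/d$ per unit in the second. Hence the answer to the $t$th query does not depend on later choices. Finally, $f$ is at least $-(T+1)/d$ at the output, and at most $-1/(2(T+1))$ at the average of the vectors $e_{j_t}$.

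\paragraph{Related work.}
The closest work is~\cite{AO}, which contains the only earlier proof known to us. We keep its choice of a smallest entry, its linearly growing offsets and its averaged comparator. This scheme descends from the resisting oracles of Nemirovski and Yudin~\cite{NY} and of Guzm\'an and Nemirovski~\cite{GN}. What we replace is the smoothing analysis, which makes up most of that proof. There, a piecewise affine function is smoothed by the right Bregman--Moreau envelope~\cite{BDL} over $\Simp$. Six lemmas then establish continuity of the prox-mapping, regularity and locality of the envelope, an entrywise bound on the prox-point, a bound on the loss due to smoothing, and a margin by which later pieces are inactive. Lemmas~\ref{lem:smooth} and~\ref{lem:transfer} below take the place of all six. We need no prox-mapping, no theorem on the stability or differentiation of optimal values, and no record of the coordinates already used.

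Formula~\eqref{eq:instance} has two links to~\cite{AO}. It is the dual form of an envelope taken over the whole orthant rather than over $\Simp$, although we never use this fact. It also resembles the minimal interpolant $\max_{w\in W}\ip{x}{\log w}$, which is derived in~\cite[Section~5]{AO} from Dragomir's interpolation conditions~\cite{Dra} but plays no part in the lower bound there.

In Euclidean geometry, hard instances defined by optimizing over simplex weights, and analyzed by moving weight between indices, appear in the work of Drori~\cite{Dro17,Dro26} and of Drori and Taylor~\cite{DT}. The latter also deduce differentiability from a two-sided bound, as we do. Wu et al.~\cite[Section~5]{Wu} move weight in the dual of the Moreau envelope of a maximum with offsets; Lemma~\ref{lem:transfer} is an entropic counterpart of that step. Non-acceleration under relative smoothness was first proved by Dragomir et al.~\cite{DTAB}, for a potential designed together with the objective.

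\paragraph{Roadmap.}
Section~\ref{sec:blocks} fixes the model and proves the two lemmas, and Section~\ref{sec:proof} deduces Theorem~\ref{th:main}. Section~\ref{sec:dimension}, which is not needed for Theorem~\ref{th:main}, treats large dimensions.

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, and use $(x)_i$, $e_i$ and $\ones$ for the $i$th entry of $x$, the $i$th basis vector and the vector of ones. Logarithms, ratios and inequalities of vectors are entrywise. Gradients are taken within the affine hull of $\Simp$. For $t\le N$, we regard $\Delta_t$ as a face of $\Delta_N$ by appending zeros.

\section{Building blocks}
\label{sec:blocks}

\subsection{Oracle model and minimax form of the result}

A deterministic $T$-step method chooses each of the points $x_1,\dots,x_T\in\ri(\Simp)$ and $x_{T+1}\in\Simp$ as an arbitrary function of the answers $(f(x_s),\nabla f(x_s))$ at the preceding points. The minimax risk is
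\[
\Risk(T,L):=\inf_{\text{methods}}\ \sup_{f\in\Ent(L)}\Big\{f(x_{T+1})-\min_{x\in\Simp}f(x)\Big\}.
\]
The right-hand side of~\eqref{eq:main} does not depend on the method. Thus Theorem~\ref{th:main} gives
\[
\Risk(T,L)>\frac{L}{4(T+1)}\qquad\text{for all } d>4(T+1)^2,
\]
which contains~\cite[Theorem~5]{AO}.

\subsection{The hard family and its two properties}

Fix $\delta>0$ and vectors $a_1,\dots,a_N\in[0,1]^d$. For $\lambda\in\Delta_N$, put
\[
w(\lambda):=\ones-\frac12\sum_{s=1}^N\lambda_sa_s\ \in\ [\tfrac12,1]^d,
\qquad
b(\lambda):=\delta\sum_{s=1}^N(s-1)\lambda_s .
\]
For $x\in\Simp$ and $t\in[N]$, define
\begin{equation}
\label{eq:family}
F(x,\lambda):=\ip{x}{\log w(\lambda)}-b(\lambda),
\qquad
f_t(x):=\max_{\lambda\in\Delta_t}F(x,\lambda).
\end{equation}
Each $f_t$ is convex and continuous, being a maximum of affine functions with bounded slopes. It depends only on $\delta$ and $a_1,\dots,a_t$, and it satisfies $f_t\le f_N$.

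The first lemma shows that these functions are admissible objectives.

\begin{lemma}
\label{lem:smooth}
For every $t\in[N]$, one has $f_t\in\Ent(1)$.
\end{lemma}

\begin{proof}
Fix $u\in\ri(\Simp)$, and let $\mu$ maximize $F(u,\cdot)$ over $\Delta_t$. Take $\lambda\in\Delta_t$ and put $r:=w(\lambda)/w(\mu)$. Since $w$ and $b$ are affine, the derivative of $F(u,\cdot)$ at $\mu$ along $\lambda-\mu$ equals $\ip{u}{r}-1-b(\lambda)+b(\mu)$. It is nonpositive by the choice of $\mu$. Using $\log z\le z-1$, we get for every $x\in\Simp$
\[
\ip{x}{\log r}-D_h(x,u)=\sum_{i\in\supp x}(x)_i\log\frac{(u)_i(r)_i}{(x)_i}\le\ip{u}{r}-1\le b(\lambda)-b(\mu).
\]
In other words, $F(x,\lambda)-F(x,\mu)\le D_h(x,u)$. Maximizing over $\lambda\in\Delta_t$ gives
\begin{equation}
\label{eq:sandwich}
0\le f_t(x)-F(x,\mu)\le D_h(x,u)\qquad\forall x\in\Simp .
\end{equation}
Now $F(\cdot,\mu)$ is affine, and $D_h(x,u)=o(\|x-u\|)$ as $x\to u$. Hence $f_t$ is differentiable at $u$, with $F(x,\mu)=f_t(u)+\ip{\nabla f_t(u)}{x-u}$, and~\eqref{eq:sandwich} is~\eqref{eq:class} with $L=1$. Lastly, a differentiable convex function on an open convex set is $C^1$~\cite[Corollary~25.5.1]{Roc}.
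\end{proof}

The second lemma identifies points at which the oracle reveals nothing about $a_{t+1},\dots,a_N$.

\begin{lemma}
\label{lem:transfer}
If $x\in\ri(\Simp)$ and $\ip{x}{a_t}\le\delta$, then $f_N(x)=f_t(x)$ and $\nabla f_N(x)=\nabla f_t(x)$.
\end{lemma}

\begin{proof}
Given $\lambda\in\Delta_N$, let $m:=\sum_{s>t}\lambda_s$ and $\lambda':=(\lambda_1,\dots,\lambda_{t-1},\lambda_t+m)\in\Delta_t$. Then $b(\lambda)-b(\lambda')\ge m\delta$ and $w(\lambda)-w(\lambda')\le\frac m2a_t$. Since $\log z\le z-1$ and $w(\lambda')\ge\frac12\ones$,
\[
F(x,\lambda)-F(x,\lambda')\le\Big\langle x,\ \frac{w(\lambda)-w(\lambda')}{w(\lambda')}\Big\rangle-m\delta\le m\big(\ip{x}{a_t}-\delta\big)\le0 .
\]
Thus $f_N(x)\le f_t(x)$. So the nonnegative function $f_N-f_t$, which is differentiable by Lemma~\ref{lem:smooth}, vanishes at the relative interior point $x$. Its gradient therefore vanishes there too.
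\end{proof}

\section{Proof of Theorem~\ref{th:main}}
\label{sec:proof}

Fix a deterministic $T$-step method, and set $N:=T+1$ and $\delta:=1/d$.

\medskip
\noindent\proofstep{1}: \emph{Building the instance.}
For $t=1,\dots,N$, once the method has produced $x_t$, let $a_t:=e_{j_t}$, where $j_t$ is the index of a smallest entry of $x_t$. Repeated indices are allowed. Then
\begin{equation}
\label{eq:small}
\ip{x_t}{a_t}\le\delta\qquad\forall t\in[N].
\end{equation}
If $t\le T$, answer with $(Lf_t(x_t),L\nabla f_t(x_t))$, which involves only $a_1,\dots,a_t$. At the end, let $f:=Lf_N$. This function belongs to $\Ent(L)$ by Lemma~\ref{lem:smooth}.

\medskip
\noindent\proofstep{2}: \emph{Checking the answers.}
By~\eqref{eq:small} and Lemma~\ref{lem:transfer}, the answer given at each $t\in[T]$ equals $(f(x_t),\nabla f(x_t))$. Being deterministic, the method produces the same points $x_1,\dots,x_N$ when it is run on $f$.

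\medskip
\noindent\proofstep{3}: \emph{Estimating the gap.}
In~\eqref{eq:family}, put all the weight on index $N$. Since $\log(1-z/2)\ge-z$ for $z\in[0,1]$, inequality~\eqref{eq:small} gives
\[
f_N(x_N)\ge-\ip{x_N}{a_N}-(N-1)\delta\ge-N\delta .
\]
On the other hand, $b\ge0$ and $\log z\le z-1$ give, for every $y\in\Simp$,
\[
f_N(y)\le\max_{\lambda\in\Delta_N}\ip{y}{w(\lambda)-\ones}=-\frac12\min_{t\in[N]}\ip{y}{a_t}.
\]
Therefore
\begin{equation}
\label{eq:gap}
f(x_N)-\min_{x\in\Simp}f(x)\ge L\Big(\frac12\min_{t\in[N]}\ip{y}{a_t}-N\delta\Big)\qquad\forall y\in\Simp .
\end{equation}
The point $y=\frac1N\sum_{t\in[N]}e_{j_t}$ satisfies $\ip{y}{a_t}\ge1/N$ for all $t$, and~\eqref{eq:main} follows. If $d>4N^2$, then $N/d<1/(4N)$, which proves the last assertion of the theorem.
\qed

\section{High-dimensional extension}
\label{sec:dimension}

The derivation of~\eqref{eq:gap} applies to any $\delta>0$ and any rule that responds to $x_t$ with a vector $a_t\in[0,1]^d$ satisfying~\eqref{eq:small}. When $d$ is large, indicators of overlapping sets do better than basis vectors.

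\begin{theorem}
\label{th:dimension}
Let $L>0$, $T\ge1$, $N=T+1$ and $d\ge8N^2$. Then
\[
\Risk(T,L)\ge\frac{L}{16}\min\Big\{1,\ \frac{\log d}{N\log(8N^2)}\Big\}.
\]
\end{theorem}

\begin{proof}
\proofstep{1}.
Put $q:=8N^2$, $\delta:=1/q$ and $k:=\min\{N,\lfloor\log d/\log q\rfloor\}\ge1$. Label $q^k$ of the $d$ coordinates by the words in $[q]^k$. Split the $N$ rounds into $p:=\lceil N/k\rceil\le2N/k$ blocks of at most $k$ rounds each.

Suppose that round $t$ is the $\ell$th in its block. Grouping the words by their $\ell$th letter gives $q$ disjoint sets of coordinates, so one of these sets has mass at most $1/q$ under $x_t$. Let $a_t$ be its indicator and $c_t\in[q]$ the corresponding letter. Then~\eqref{eq:small} holds, and hence so does~\eqref{eq:gap}.

\proofstep{2}.
The letters $c_t$ of each block spell a word, which we pad arbitrarily to length $k$. The entry of $a_t$ at this word equals $1$ for every round $t$ of the block. Let $y$ be the average of the basis vectors of these $p$ words. Then $\ip{y}{a_t}\ge1/p\ge k/(2N)$ for all $t$, so~\eqref{eq:gap} yields
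\[
\Risk(T,L)\ge L\Big(\frac{k}{4N}-\frac1{8N}\Big)\ge\frac{Lk}{8N}.
\]
The claim follows because $k\ge\frac12\min\{N,\log d/\log q\}$.
\end{proof}

Thus mirror descent is optimal to within a factor $O(\log N)$ throughout the range $8N^2\le d\le(8N^2)^N$. For $d=\lceil\exp(T)\rceil$ and large $T$, the risk is $\Omega(L/\log T)$, whereas the accelerated rate would be $O(L/T)$. We do not know whether the remaining factor $\log N$ can be removed.

\end{document}
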